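# Lower bounds for thinning-based bandwidth selection for point processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Motivated by simulations in which point process learning outperforms the Cronie–van Lieshout bandwidth selector under aggregation, complete randomness and inhibition alike, we study how far this advantage extends. We consider Gaussian kernels on a cube in dimension $d\ge2$, without edge correction during selection. The data are of order $n$ points from a Brillinger mixing process with a smooth positive intensity, interacting at the scale of the inter-point distance. For each fixed retention probability $p$, we construct a Thomas process on which $p$-thinning has normalized mean integrated square error at least of order $n^{-1/(d+3)}$, whichever smooth positive function of the fitted intensity serves as test function. On the same search range, the Cronie–van Lieshout selector attains $n^{-1/(d+1)}$. For Poisson processes and the recommended test functions, $p$-thinning is inconsistent for a set of intensities which is open and dense in the uniform norm. When the limiting criterion has no root and an explicit constant is non-zero, we obtain the exact asymptotic risks. Finally, for the locally edge-corrected estimator, splitting along thin stripes with a linear test function asymptotically matches the best bandwidth in a bounded range. This holds for every interaction in our class and all intensities outside a two-parameter family.

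*Some key words*: block cross-validation; Brillinger mixing; kernel intensity estimation; lower bound; point process learning; thinning

## 1. INTRODUCTION

The bandwidth of a kernel intensity estimator must usually be chosen from a single point pattern with unknown dependence structure. Cronie & van Lieshout (2018) proposed to match the sum of the reciprocal fitted intensities to the size of the window. Cronie et al. (2023) embedded this rule in point process learning, where a pattern is split by thinning and one part is used to predict the other. In their simulations, splitting by $p$-thinning lowered the mean integrated square error for every model and retention probability considered. This raises the questions of whether the improvement always holds, and how large it can be made.

Cronie et al. (2023) give general large sample results, but their comparison of bandwidth selectors is numerical. Jansson & Cronie (2024) develop the theory for parametric Gibbs models. Van Lieshout (2020) finds optimal deterministic bandwidths for superpositions of independent patterns, a regime in which interaction vanishes from the leading terms. We know of no published convergence rate for either selector. In regression, it is well known that correlated errors mislead cross-validation and that separating training from validation data can help (Hart, 1991; Chu & Marron, 1991; Roberts et al., 2017), and we borrow this remedy. The failures found here have a further cause, namely that a prediction error is a signed quantity whose terms can cancel.

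This paper derives a uniform expansion of the prediction errors and uses it to show that the improvement is not universal. In the plane, with $p=1/2$ and the reciprocal test function, $p$-thinning asymptotically multiplies the variance term of the risk by $4^{-2/3}\approx0.40$ for a homogeneous Poisson process. For a homogeneous Thomas process with two offspring per parent on average, it multiplies the risk by at least a constant times $n^{2/15}$. No change of loss function, number of splits or test function, within the class described in Section 2.3, avoids this. We also exhibit Poisson processes for which the selector is inconsistent. We then show that both defects can be removed within point process learning, by changing the split together with the test function.

All proofs are given in the supplementary material which follows the discussion, where labels carry the prefix 'S'.

## 2. PRELIMINARIES

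### 2.1. *Point processes and asymptotic regime*

Let $W=[0,1]^d$, $d\ge2$. Let $\Psi$ be a stationary simple point process on $\mathbb R^d$ with unit intensity and factorial cumulant densities $\Gamma_j$ of all orders. Write $\Gamma(z)=\Gamma_2(0,z)$ for its pair correlation function minus one. We assume throughout that

$$\int|\Gamma_j(0,z_2,\dots,z_j)|\,\mathrm dz_2\cdots\mathrm dz_j<\infty\quad(j\ge2),\qquad\int\|z\|^2|\Gamma(z)|\,\mathrm dz<\infty,\qquad\tau=\int\Gamma(z)\,\mathrm dz>-1.\tag{1}$$

The first condition is Brillinger mixing. Poisson processes satisfy (1) with $\tau=0$. So does a Thomas process with parent intensity $1/\tau$ and mean cluster size $\tau>0$, since then $\Gamma_j(z_1,\dots,z_j)=\tau^{j-1}\int\prod_lG(z_l-y)\,\mathrm dy$ for a Gaussian density $G$. Other examples are log-Gaussian Cox processes with exponential covariance, and determinantal processes with exponential kernel. Their cumulant densities are sums, over connected graphs and cycles respectively, of products of bounded, exponentially decaying functions.

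We call $\rho:W\to(0,1]$ admissible if it is continuously differentiable on $W$, and we set $\rho=0$ outside $W$. For a fixed admissible $\rho$, we observe the independent thinning $X_n$ of $n^{-1/d}\Psi$ with retention probability $\rho$. It has intensity $n\rho$. The three simulation models of Cronie et al. (2023) have this form.

Limits are taken as $n\to\infty$. Events hold with overwhelming probability, abbreviated w.o.p., if their complements have probability $O(n^{-K})$ for every $K$. The positive constants $c$ and $C$ may change between occurrences, but do not depend on $n$, the bandwidth or the index of a split.

### 2.2. *Kernel intensity estimation*

Let $\kappa$ be the standard Gaussian density on $\mathbb R^d$, and let $\phi$ and $\Phi$ be the univariate standard Gaussian density and distribution function. Put $\kappa_\theta(u)=\theta^{-d}\kappa(u/\theta)$, $e_\theta(u)=\int_W\kappa_\theta(u-x)\,\mathrm dx$ and

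$$N=n\theta^d,\qquad\theta_n=n^{-1/(d+1)},\qquad R=\int\kappa^2=(4\pi)^{-d/2},\qquad\lambda_d=\kappa(0)/R-1=2^{d/2}-1.$$

Once a bandwidth is chosen, $\rho$ is estimated with either local or global edge correction (van Lieshout, 2012; Diggle, 1985), i.e. by

$$\tilde\rho_\theta(u)=\frac1n\sum_{x\in X_n}\frac{\kappa_\theta(u-x)}{e_\theta(x)}\qquad\text{or}\qquad\tilde\rho_\theta(u)=\frac1n\sum_{x\in X_n}\frac{\kappa_\theta(u-x)}{e_\theta(u)}.$$

Cronie et al. (2023) use the former. Our statements apply to both unless one is specified. We write $\mathrm{ISE}(\theta)=\int_W(\tilde\rho_\theta-\rho)^2$ and $B(\theta)=\int_W(E\tilde\rho_\theta-\rho)^2$. The risk of a selector $\hat\theta$ is $\mathrm{MISE}(\hat\theta)=E\{\mathrm{ISE}(\hat\theta)\}$.

### 2.3. *Cross-validation and prediction errors*

Fix $0<\epsilon<1/(d+3)$ and $0<\bar\theta<\infty$, and let the search range be $\Theta_n=\{\theta\le\bar\theta:n\theta^d\ge n^\epsilon\}\subset(0,\infty)$. Fix $p\in(0,1)$ and put $q=1-p$. The number $k\ge1$ of training-validation pairs $(X_i^T,X_i^V)$ may grow at most polynomially in $n$.

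DEFINITION 1. *Under $p$-thinning, each $X_i^V$ is an independent thinning of $X_n$ with retention probability $p$, and $X_i^T=X_n\setminus X_i^V$. This covers Monte-Carlo and multinomial cross-validation.*

*Under stripe cross-validation, $X_i^V=X_n\cap A_i$ and $X_i^T=X_n\setminus A_i$, where*

$$A_i=\{u:u_1/\ell_n-z_i\in[0,p)+\mathbb Z\},\qquad\ell_n=n^{(\epsilon/2-1)/d},$$

*for arbitrary deterministic shifts $z_i$.*

*Under auto-prediction, $X_i^V=X_i^T=X_n$, and we set $p=q=1$ in all formulas.*

The stripes are wider than the interaction range but narrower than the bandwidths in $\Theta_n$.

Following Cronie et al. (2023), the validation set is predicted by $\xi_\theta(u)=(p/q)\sum_{y\in X_i^T}\kappa_\theta(u-y)$, without edge correction. We consider test functions $f\{\xi_\theta/(np)\}$, where $f:(0,\infty)\to(0,\infty)$ is any fixed, four times continuously differentiable function. Their recommendations correspond to $f(y)=y^{-\gamma}$ with $\gamma=1/2,1$. In terms of the random measures $\mu_V=X_i^V/(np)$ and $\mu_T=X_i^T/(nq)$, the prediction error divided by $np$ is

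$$J_i(\theta)=\int_Wf(\hat r)\,\mathrm d\mu_V-\int_W\hat r f(\hat r)\,\mathrm du,\qquad\hat r=\kappa_\theta*\mu_T.\tag{2}$$

We set $J_i=0$ if either set is empty. Up to increasing transformations, their three loss functions are

$$k^{-1}\sum_i|J_i|,\qquad\Big(k^{-1}\sum_iJ_i^2\Big)^{1/2},\qquad\Big|k^{-1}\sum_iJ_i\Big|.$$

We let $\mathcal L$ be any of these, and $\hat\theta$ any measurable minimizer of $\mathcal L$ over $\Theta_n$. Auto-prediction with $f(y)=1/y$ gives the Cronie–van Lieshout selector on this range, denoted by $\hat\theta_{\rm CvL}$.

## 3. PROPERTIES OF THE PREDICTION ERRORS

### 3.1. *Uniform expansions*

Let $r_\theta=\kappa_\theta*\rho$ and define

$$M(\theta)=\int_Wf(r_\theta)(\rho-r_\theta),\qquad\Delta_n(\theta)=C(\theta/N+N^{-1-2/d}+n^{-9/20}).$$

The continuous function $M$ is the limit of the prediction error at a fixed bandwidth.

THEOREM 1. *For each scheme in Definition 1 there is a deterministic sequence $\eta_n\to0$ such that, w.o.p.,*

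$$|J_i(\theta)-M(\theta)-b/N|\le\eta_n(\theta+1/N)\qquad(\theta\in\Theta_n;\ i=1,\dots,k),\tag{3}$$

*where*

$$b=\begin{cases}R\int_Wf'(\rho)(\lambda_d\tau\rho^2-\rho/q)&\text{under }p\text{-thinning},\\ R\lambda_d\int_Wf'(\rho)(\rho+\tau\rho^2)&\text{under auto-prediction},\\ -Rq^{-1}\int_Wf'(\rho)(\rho+\tau\rho^2)&\text{under stripe cross-validation}.\end{cases}\tag{4}$$

*Under $p$-thinning, the right-hand side of (3) may be replaced by $\Delta_n(\theta)$. Moreover, $M(\theta)=a\theta+o(\theta)$ as $\theta\to0$, where*

$$a=\int_{\partial W}\rho(x)\int_0^\infty f\{\rho(x)\Phi(y)\}\{1-\Phi(y)\}\,\mathrm dy\,\mathrm dx>0.$$

For small bandwidths, a prediction error thus consists of a boundary term $a\theta$ and a fluctuation term $b/N$. If $f'$ does not vanish, then only under $p$-thinning can the interaction change the sign of $b$. The integrated square error has a similar expansion.

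PROPOSITION 1. *Let $v=R\int_W(\rho+\tau\rho^2)>0$. Then, w.o.p., $|\mathrm{ISE}(\theta)-B(\theta)-v/N|\le\Delta_n(\theta)$ for all $\theta\in\Theta_n$. Moreover, $B(\theta)=\beta\theta+o(\theta)$ as $\theta\to0$. Under global edge correction $B(\theta)=O(\theta^2)$, so $\beta=0$. Under local edge correction $\beta=\beta_0\int_{\partial W}\rho^2$, where*

$$\beta_0=\int_0^\infty\{1-\psi(y)\}^2\,\mathrm dy,\qquad\psi(y)=\int_0^\infty\frac{\phi(y-z)}{\Phi(z)}\,\mathrm dz.$$

### 3.2. *The gain over auto-prediction*

THEOREM 2. *For any scheme in Definition 1, assume that $M>0$ on $(0,\bar\theta]$ and $b\ne0$. Let $t=(db/a)^{1/(d+1)}$ if $b>0$, and $t=(-b/a)^{1/(d+1)}$ if $b<0$. Then $\hat\theta/\theta_n\to t$ in probability, and*

$$n^{1/(d+1)}\,\mathrm{MISE}(\hat\theta)\to\beta t+vt^{-d}.$$

The condition on $M$ holds for any given $\rho$ if $\bar\theta$ is small enough. For constant $\rho$ it holds for all $\bar\theta$, since then $r_\theta<\rho$ on $W$. Neither $k$ nor the loss function enters the limit.

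COROLLARY 1. *Let $f(y)=1/y$, assume that $M>0$ on $(0,\bar\theta]$, and put*

$$s=1+\tau\Big(\int_W1/\rho\Big)^{-1},\qquad s^*=1+\frac1{\lambda_dq}.$$

*If $s\ne s^*$, then under $p$-thinning $(\hat\theta/\hat\theta_{\rm CvL})^{d+1}$ converges in probability to*

$$Q=\begin{cases}d(s^*-s)/s&(s<s^*),\\(s-s^*)/s&(s>s^*).\end{cases}$$

*Under global edge correction, $\mathrm{MISE}(\hat\theta)/\mathrm{MISE}(\hat\theta_{\rm CvL})\to Q^{-d/(d+1)}$. This limit is below one if and only if $s<ds^*/(d+1)$.*

For constant $\rho$, the index $s$ is the limiting variance-to-mean ratio of the number of points. For $d=2$ and $p=1/2$, there is a gain for $s<2$, and a loss for $s>2$ which diverges as $s\to3$. Under local edge correction, $Q^{-d/(d+1)}$ is the ratio of the variance terms $vt^{-d}$.

## 4. LOWER BOUNDS FOR $p$-THINNING

We now state the main result, which does not require $M$ to be positive.

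THEOREM 3. *Under $p$-thinning, for any $f$, $p$, $k$ and $\mathcal L$ as in Section 2.3, the following bounds hold w.o.p., and hence also for $\mathrm{MISE}(\hat\theta)$.*

*(i) In all cases, $\mathrm{ISE}(\hat\theta)\ge cn^{-1/(d+1)}$.*

*(ii) If $b=0$, then $\mathrm{ISE}(\hat\theta)\ge cn^{-1/(d+3)}$.*

*(iii) If $b>0$ and $M$ has a root in $(0,\bar\theta]$, then $\mathrm{ISE}(\hat\theta)\ge c$.*

*If $f(y)=y^{-\gamma}$ with $0<\gamma\le1$, all three statements also hold for any minimizer of $\mathcal L$ over $(0,\infty)$.*

By Theorem 2, the rate in (i) is attained. It is suboptimal under global edge correction, where the deterministic bandwidth $n^{-1/(d+2)}$ has risk $O(n^{-2/(d+2)})$. Theorem 2 and (iii) together show that, when $b>0$, the estimator is consistent if and only if $M$ has no root in $(0,\bar\theta]$. We next show that cases (ii) and (iii) occur in standard models.

COROLLARY 2. *Fix $p\in(0,1)$, let $\rho\equiv1$ on $W$, and let $\Psi$ be a Thomas process with mean cluster size $1/(\lambda_dq)$. Then, under $p$-thinning with any $f$, $k$ and $\mathcal L$ as in Section 2.3, for large $n$,*

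$$\mathrm{MISE}(\hat\theta)/\mathrm{MISE}(\hat\theta_{\rm CvL})\ge cn^{2/\{(d+1)(d+3)\}}.$$

COROLLARY 3. *Let $f'<0$. There is a set of admissible functions, depending only on $f$ and $\bar\theta$, which is open and dense in the uniform norm and has the following property. If $\rho$ belongs to it and $\tau\le0$, in particular if $X_n$ is a Poisson process, then under $p$-thinning $\liminf\mathrm{MISE}(\hat\theta)>0$ for every $p$, $k$ and $\mathcal L$.*

Theorem 3 bounds the realized error. Hence, Corollary 3 also applies when $p$, $k$ and $\mathcal L$ are chosen from a finite list by any data-driven rule.

## 5. STRIPE CROSS-VALIDATION

Under $p$-thinning, members of one cluster fall on both sides of the split. Stripes make this rare. They are a form of block cross-validation, which the framework of Cronie et al. (2023) allows but which they do not pursue.

THEOREM 4. *Consider stripe cross-validation, with any $k$ and $\mathcal L$, and any $\Psi$ satisfying (1).*

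*(i) If $f(y)=1/y$ and $M>0$ on $(0,\bar\theta]$, then the two limits in Corollary 1 hold with $Q=d/(\lambda_dq)$, whatever the value of $\tau$.*

*(ii) Let $f(y)=y$ and $q=2\pi^{1/2}\beta_0/d$, which lies in $(0,1)$, and use local edge correction. If $\rho$ is not a multiple of $e_\theta$ on $W$ for any $\theta\in(0,\bar\theta]$, then*

$$\frac{\mathrm{MISE}(\hat\theta)}{E\{\inf_{0<\theta\le\bar\theta}\mathrm{ISE}(\theta)\}}\to1.$$

By (i), stripes yield under every interaction the ratio which $p$-thinning yields for Poisson processes. By (ii), no selector with values in $(0,\bar\theta]$ is asymptotically better for the locally edge-corrected estimator. The reason is that, for $f(y)=y$, the unknown constants $a$ and $-b$ in the prediction error are known multiples of the unknown constants $\beta$ and $v$ in the risk. Corollary 2 shows that no choice of $f$, $p$, $k$ and $\mathcal L$ gives $p$-thinning this property.

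## 6. DISCUSSION

Our results are asymptotic and do not contradict the simulations of Cronie et al. (2023), which have at most 250 expected points. For their Poisson and determinantal models, the variance term of Theorem 2 for $\hat\theta_{\rm CvL}$ is roughly 4700 and 2100 on their scale, against the reported 4408 and 2003. Their log-Gaussian Cox model has $s\approx3.6$, and yet $p$-thinning with $p=1/2$ performed well, so the limits need not describe small aggregated patterns. Likewise, Theorem 4(ii) uses $q\approx0.05$ in the plane and is intended for large patterns.

We have not shown that the exponent in Theorem 3(ii) is sharp, nor identified the limit when $b<0$ and $M$ has a root. Retention probabilities depending on $n$, and edge correction during selection, are not covered.

## SUPPLEMENTARY MATERIAL

### S1. *Moment bounds*

Our bounds are uniform over splits and $k$ grows at most polynomially, so it suffices to treat one split. Put $\mu=X_n/n$, and let $\nu,\nu_V,\nu_T$ be the centred versions of $\mu,\mu_V,\mu_T$. Let $\rho_V$ and $\rho_T$ be the densities of $E\mu_V$ and $E\mu_T$. For stripes, with $A=A_i$, these are $\rho1_A/p$ and $\rho1_{A^c}/q$. Otherwise both equal $\rho$.

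Let $\mathcal C$ be the joint cumulant measure of any $j$ measures from $\{\mu,\mu_V,\mu_T\}$, with repetition allowed. Then

$$\text{each marginal of }|\mathcal C|\text{ on }W\text{ is at most }C_jn^{1-j}\,\mathrm dx.\tag{S1}$$

Indeed, ordinary cumulant measures are finite sums of factorial cumulant measures placed on diagonals. Independent thinning and marking multiply factorial cumulant densities by factors in $[0,1]$. Finally, the $l$th factorial cumulant density of $n^{-1/d}\Psi$ is $n^l\Gamma_l(n^{1/d}\cdot)$, whose absolute value has marginals of order $n$ by (1).

LEMMA S1. *Let $N\ge1$, $j\ge0$ and*

$$S=\int_{W^{j+1}}F(x_0,\dots,x_j)\,\nu_0(\mathrm dx_0)\cdots\nu_j(\mathrm dx_j),\qquad|F|\le C\prod_{l=1}^j\kappa_\theta(x_0-x_l),$$

*with $F$ deterministic. Each $\nu_l$ is one of $\nu,\nu_V,\nu_T$, except that $\nu_0$ may also be Lebesgue measure. If $m$ of the measures are random, then $|ES|\le CN^{-\lceil m/2\rceil}$, and $E(S-ES)^{2h}\le C_hn^{-h}$ for all integers $h\ge1$.*

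*Proof.* We use the formula of Leonov & Shiryaev (1959). It states that the joint cumulant of the row products of an array is the sum, over all partitions of the entries which connect the rows, of the products of the joint cumulants of the blocks. Applied to product sets, it gives an identity between finite signed measures. Hence the $h$th cumulant of $S$ is

$$\sum_\pi\int F^{\otimes h}\prod_{D\in\pi}\mathrm d\mathcal C_D,$$

where $\pi$ runs through such partitions of an $h\times(j+1)$ array. A random entry contributes only in a block of size at least two, and a Lebesgue entry only as a singleton. In both cases $\mathcal C_D$ satisfies (S1) with order $\#D$.

Regard the $jh$ kernel factors as edges of a multigraph whose vertices are the blocks. This graph is connected. Keep a spanning tree and bound the other $jh-\#\pi+1$ factors by $C\theta^{-d}$. Then integrate out the blocks one leaf at a time, using (S1) and $\int\kappa_\theta=1$. The term of $\pi$ is thus at most

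$$Cn^{\#\pi-(j+1)h}\theta^{-d(jh-\#\pi+1)}=Cn^{1-h}N^{-(jh-\#\pi+1)}.$$

For $h=1$ we have $j-\#\pi+1=\sum_D(\#D-1)\ge\lceil m/2\rceil$, which gives the first claim. For every $h$, the cumulant is $O(n^{1-h})$. A central moment of order $2h$ is a sum of products of at most $h$ cumulants whose orders add up to $2h$, which gives the second claim. ∎

Taking $j=0$ shows that $\mu(W)$, $\mu_V(W)$ and $\mu_T(W)$ equal $\int\rho+o(1)$ w.o.p. and have bounded moments. In all applications below, $F$ is Lipschitz in $\theta\in[n^{-1/d},\bar\theta]$, with a constant polynomial in $n$. Markov's inequality on a grid of polynomial size therefore gives

$$\sup_{n^{-1/d}\le\theta\le\bar\theta}|S-ES|\le n^{-9/20}\qquad\text{w.o.p.}\tag{S2}$$

Let $\delta=\kappa_\theta*\nu_T$. Bounding all but one kernel factor by $C\theta^{-d}$ and using (S1), the $h$th cumulant of $\delta(u)$ is $O(N^{1-h})$. Thus $E\delta(u)^{2h}=O(N^{-h})$, and a grid in $(u,\theta)$ gives

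$$\sup_{u\in W,\ \theta\in\Theta_n}|\delta(u)|\le n^{-\epsilon/4}\qquad\text{w.o.p.}\tag{S3}$$

### S2. *Proof of Theorem 1*

*Taylor expansion.* Put $r=\kappa_\theta*\rho_T$, so that $\hat r=r+\delta$. Under $p$-thinning and auto-prediction, $r=r_\theta\in[c,1]$ on $W$ for $\theta\le\bar\theta$. For stripes, (S8) below gives $r=r_\theta+o(1)$ uniformly on $W\times\Theta_n$.

In (2), replace $f(y)$ and $yf(y)$ by their cubic Taylor polynomials at $r$. With $H(u,y)=f(y)\{\rho_V(u)-y\}$, the result is

$$\tilde J=\sum_{j=0}^3\frac1{j!}\Big\{\int_Wf^{(j)}(r)\delta^j\,\mathrm d\nu_V+\int_W\partial_y^jH(u,r)\delta^j\,\mathrm du\Big\}.$$

By (S3), Lemma S1 and (S2), w.o.p. on $\Theta_n$,

$$|J-\tilde J|\le C\int_W\delta^4\{\mathrm d\nu_V+(\rho_V+1)\,\mathrm du\}\le C(N^{-2}+n^{-9/20}).$$

Terms of $\tilde J$ with one centred factor have mean zero, and those with at least three have mean $O(N^{-2})$. Hence, w.o.p.,

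$$\tilde J=\int_WH(u,r)\,\mathrm du+E\int_Wf'(r)\delta\,\mathrm d\nu_V+\int_Ww\,E\delta^2+O(N^{-2}+n^{-9/20}),\tag{S4}$$

where $w=f''(r)(\rho_V-r)/2-f'(r)$.

The covariance measure of $\mu_V$ and $\mu_T$ has density $\rho_V(x)\rho_T(y)\Gamma\{n^{1/d}(y-x)\}$ off the diagonal. Its diagonal part is $\alpha n^{-1}\rho(x)\,\mathrm dx$, where $\alpha=1$ under auto-prediction and $\alpha=0$ otherwise. For $\mu_T$ with itself, $\rho_V$ is replaced by $\rho_T$ and the diagonal part is $(nq)^{-1}\rho_T(x)\,\mathrm dx$. Changing variables,

$$NE\int_Wf'(r)\delta\,\mathrm d\nu_V=\alpha\kappa(0)\int_Wf'(r)\rho+\int\Gamma(z)\kappa(N^{-1/d}z)\int_Wf'\{r(x)\}\rho_V(x)\rho_T(x+n^{-1/d}z)\,\mathrm dx\,\mathrm dz,\tag{S5}$$

$$NE\delta(u)^2=\frac1q\int\kappa(y)^2\rho_T(u+\theta y)\,\mathrm dy+\iint\Gamma(z)\kappa(y)\kappa(y+N^{-1/d}z)\rho_T(u+\theta y)\rho_T(u+\theta y+n^{-1/d}z)\,\mathrm dy\,\mathrm dz.\tag{S6}$$

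In particular, $NE\delta(u)^2$ is bounded.

*The cases of $p$-thinning and auto-prediction.* Here $\int_WH(u,r)\,\mathrm du=M(\theta)$. Since $\rho$ is Lipschitz on a cube and zero outside, $\|\rho(\cdot+z)-\rho\|_1\le C\|z\|$. It follows that $\|r_\theta-\rho\|_1\le C\theta$ and $\int_W|w+f'(\rho)|\le C\theta$. We also have $n^{-1/d}\le\theta$, $|\kappa(z)-\kappa(0)|\le C\|z\|^2$ and $\int\kappa(y)\kappa(y+z)\,\mathrm dy=R\exp(-\|z\|^2/4)$. By (1), expression (S5) therefore equals

$$\kappa(0)\int_Wf'(\rho)(\alpha\rho+\tau\rho^2)+O(\theta+N^{-2/d}),$$

while (S6) yields

$$\int_W|NE\delta^2-R(\rho/q+\tau\rho^2)|\le C(\theta+N^{-2/d}).\tag{S7}$$

Inserting these into (S4), and using $N^{-2}\le N^{-1-2/d}$, gives $|\tilde J-M-b/N|\le\Delta_n$ with $b$ as in (4). This bound on $\tilde J$ does not use (S3), so it holds w.o.p. on all of $[n^{-1/d},\bar\theta]$. On $\Theta_n$ it transfers to $J$. There, $N\ge n^\epsilon$ and $\theta+1/N\ge\theta_n\ge n^{-1/3}$, so $\Delta_n=o(\theta+1/N)$ uniformly, which proves (3).

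*The case of stripes.* Write $\ell=\ell_n$. On $\Theta_n$, both $\ell/\theta$ and $n^{-1/d}/\ell$ are at most $n^{-\epsilon/(2d)}$. Let $\chi$ be $1_A/p-1$ or $1_{A^c}/q-1$, which are $\ell$-periodic functions of $u_1$ with mean zero. Let $\varphi\in C^1(W)$ be extended by zero, and let $G$ be a Gaussian density with rescaling $G_\theta$. We claim that, on $\Theta_n$,

$$\|G_\theta*(\varphi\chi)\|_\infty\le C\ell/\theta,\qquad\|G_\theta*(\varphi\chi)\|_1\le C\ell.\tag{S8}$$

Let $\chi_j$ be the $j$th mean-zero periodic primitive of $\chi$, so that $|\chi_j|\le C_j\ell^j$. By induction on $m$, in the sense of distributions,

$$\varphi\chi=\partial_1^m(\varphi\chi_m)-\sum_{j=1}^m\partial_1^{j-1}(\chi_j\partial_1\varphi).$$

The measure $\partial_1\varphi$ has a bounded density on $W$ and bounded surface densities on two faces. Taking $m=1$ gives the first bound. For general $m$, the $L^1$-norm is at most $C_m\{(\ell/\theta)^m+\sum_j\ell^j\theta^{1-j}\}$, and a large fixed $m$ gives the second.

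By (S8), and one integration by parts using $\|\partial_1r_\theta\|_1\le C$,

$$\int_WH(u,r)\,\mathrm du=M(\theta)+\int_Wf(r_\theta)\rho(1_A/p-1)+O(\ell)=M(\theta)+O(\ell).$$

Next, $\rho_V\rho_T=0$ and $\|\rho_T(\cdot+z)-\rho_T\|_1\le C\|z\|/\ell$. Hence (S5) is $O(n^{-1/d}/\ell)=o(1)$. In (S6), dropping the shifts $N^{-1/d}z$ and $n^{-1/d}z$ likewise costs $o(1)$ in $L^1(W)$. What remains is

$$Rq^{-1}G_\theta*\{(\rho+\tau\rho^2)1_{A^c}/q\},\qquad G=\kappa^2/R.$$

By (S8), this is within $O(\theta)$ of $Rq^{-1}(\rho+\tau\rho^2)$ in $L^1(W)$. Finally, $w$ is bounded and within $O(\theta)$ of $f''(\rho)\rho(1_A/p-1)/2-f'(\rho)$ in $L^1(W)$. The oscillating part has integral $O(\ell)$ against $\rho+\tau\rho^2$. Thus (S4) equals $M+b/N$, up to an error $O(\ell+\theta/N+n^{-9/20})+o(1/N)$. This error is $o(\theta+1/N)$ uniformly on $\Theta_n$.

*The boundary term.* The function $(r_\theta-\rho e_\theta)/\theta$ is bounded on $W$. It tends to zero at interior points, because $\rho$ is differentiable and $\kappa$ is symmetric. Therefore

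$$M(\theta)=\int_Wf(\rho e_\theta)\rho(1-e_\theta)+o(\theta).$$

Divide $W$ according to the nearest face, and let $u$ be at distance $\theta y$ from its projection $x$ on that face. Then $1-e_\theta(u)\le2d\{1-\Phi(y)\}$. Also, $e_\theta(u)\to\Phi(y)$ for fixed $y$ and fixed $x$ interior to the face. Dominated convergence gives $M(\theta)/\theta\to a$. ∎

### S3. *The integrated square error*

*Proof of Proposition 1.* With $\tilde\delta=\tilde\rho_\theta-E\tilde\rho_\theta$,

$$\mathrm{ISE}(\theta)=B(\theta)+2\int_W(E\tilde\rho_\theta-\rho)\tilde\delta+\int_W\tilde\delta^2.$$

Since $e_\theta\ge c$ on $W$, (S2) applies to both integrals, and the first has mean zero. The quantity $NE\tilde\delta^2$ is given by (S6) with $q=1$, $\rho_T=\rho$ and extra factors $1/e_\theta$. These factors are bounded and within $O(\theta)$ of one in $L^1(W)$, so removing them costs $O(\theta)$ in $L^1(W)$. The first claim now follows from (S7).

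Since $\rho$ is Lipschitz on $W$, we have $E\tilde\rho_\theta=\rho\psi_\theta+O(\theta)$ uniformly on $W$. Here $\psi_\theta=1$ under global correction, whence $B(\theta)=O(\theta^2)$. Under local correction, $\psi_\theta(u)=\int_W\kappa_\theta(u-z)/e_\theta(z)\,\mathrm dz$. In the boundary coordinates used above, $|1-\psi_\theta(u)|\le C\exp(-cy^2)$ and $\psi_\theta(u)\to\psi(y)$. Dominated convergence gives $B(\theta)/\theta\to\beta$. ∎

LEMMA S2. *(a) There are $c,N_0>0$ such that, for any deterministic $K_n\in[N_0,n^\epsilon]$, w.o.p. $\mathrm{ISE}(\theta)\ge c/K_n$ for all $\theta>0$ with $n\theta^d\le K_n$.*

*(b) If $B(\theta)=0$, then $\rho$ is a multiple of $e_\theta$ on $W$ under local correction, and constant under global correction. In both cases $M(\theta)>0$.*

*Proof.* (a) Let $\theta_1=(K_n/n)^{1/d}$, $W_1=[1/4,3/4]^d$ and $W_2=[1/3,2/3]^d$. For $\theta\le\theta_1$ put $\sigma^2=\theta_1^2-\theta^2$, where convolution with $\kappa_0$ means the identity. On the event $\mu(W)\le2$, Gaussian tail bounds give $\tilde\rho_\theta=\kappa_\theta*\mu+O(1/n)$ on $W_1$, uniformly in $\theta\le\theta_1$. They also give, uniformly on $W_2$,

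$$\kappa_\sigma*\{1_{W_1}(\tilde\rho_\theta-\rho)\}=\kappa_{\theta_1}*\mu-\kappa_\sigma*\rho+O(1/n)=\kappa_{\theta_1}*\nu+O(\theta_1).$$

Convolution with $\kappa_\sigma$ contracts $L^2$, so

$$\mathrm{ISE}(\theta)^{1/2}\ge\|\kappa_{\theta_1}*\nu\|_{L^2(W_2)}-C\theta_1.$$

We have $\rho+\tau\rho^2\ge c$ on $W$, because $\tau>-1$ and $\rho\le1$. By (S7) with $q=1$, and (S2), the squared norm is at least $c/K_n$ w.o.p. once $N_0$ is large. Since $\theta_1=o(K_n^{-1/2})$, the claim follows.

(b) Let $\varphi=\rho/e_\theta$ under local correction and $\varphi=\rho$ under global correction. Zero bias means that $\varphi(u)=\int_W\kappa_\theta(u-x)\varphi(x)\,\mathrm dx/e_\theta(u)$ on $W$. Evaluating this at a maximum point shows that $\varphi$ is constant. Since $e_\theta<1$, in both cases $r_\theta<\rho$ on $W$, and so $M(\theta)>0$. ∎

### S4. *Proofs of Theorems 2 and 3*

Each loss is a seminorm of $(J_1,\dots,J_k)$ which is bounded by the maximum norm and equals one at $(1,\dots,1)$. Consequently,

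$$\big|\mathcal L-|M+b/N|\big|\le\max_i|J_i-M-b/N|.\tag{S9}$$

Each loss also satisfies $\mathcal L\ge\min_iJ_i$. We work throughout on the events of Theorem 1 and Proposition 1, with $n$ large.

*Proof of Theorem 2.* Write $\theta=x\theta_n$, so that $1/N=\theta_nx^{-d}$. By assumption, $c\theta\le M(\theta)\le C\theta$ on $(0,\bar\theta]$. For large $K$ and $x\notin[1/K,K]$, one of $M$ and $|b|/N$ is at least twice the other. Then (3) and (S9) give $\mathcal L/\theta_n\ge c(x+x^{-d})\ge cK$. On $[1/K,K]$, $\mathcal L/\theta_n$ converges uniformly to $|ax+bx^{-d}|$, whose unique minimizer is $t$. Hence, for each $\eta>0$, w.o.p. $|\hat\theta/\theta_n-t|\le\eta$.

By Proposition 1, $\mathrm{ISE}(\hat\theta)/\theta_n$ converges to $\beta t+vt^{-d}$ in the same sense. On $\Theta_n$ we always have $\mathrm{ISE}\le Cn^2\{1+\mu(W)\}^2$. By the Cauchy–Schwarz inequality, the exceptional event therefore contributes $o(\theta_n)$ to the expectation. ∎

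*Proof of Theorem 3.* Choose $\theta_0\in(0,\bar\theta)$ so small that

$$a\theta/2\le M(\theta)\le2a\theta\quad(\theta\le\theta_0),\qquad\mathrm{ISE}(\theta)\ge v/(2N)-Cn^{-9/20}\quad(\theta\in\Theta_n,\ \theta\le\theta_0).\tag{S10}$$

By (S9), $\mathcal L(\hat\theta)\le\mathcal L(\theta_n)\le C\theta_n$.

Suppose first that $\hat\theta\ge\theta_0$. Then $M(\hat\theta)=o(1)$. By Lemma S2(b), the continuous function $|M|+B$ is bounded away from zero on $[\theta_0,\bar\theta]$. Hence $\mathrm{ISE}(\hat\theta)\ge c$, and all three bounds hold. It remains to treat $\hat\theta<\theta_0$.

(i) On $[\theta_n,\theta_0]$ we have $\mathcal L(\theta)\ge a\theta/4-C\theta_n$. Thus $\hat\theta\le C\theta_n$, and (S10) gives the bound.

(ii) Let $\theta_c=n^{-(d+2)/\{d(d+3)\}}$. At $\theta_c$ we have $N=n^{1/(d+3)}$ and $N^{-1-2/d}=\theta_c\ge n^{-2/5}$. In particular, $\theta_c\in\Theta_n$. On $[\theta_c,\theta_0]$ it follows that $\Delta_n(\theta)\le a\theta/4+C\theta_c$. Since $b=0$, we obtain $\mathcal L(\theta_c)\le C\theta_c$, and $\mathcal L(\theta)\ge a\theta/4-C\theta_c$ on this interval. Thus $\hat\theta\le C\theta_c$, and (S10) gives $\mathrm{ISE}(\hat\theta)\ge cn^{-1/(d+3)}$.

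(iii) At a root of $M$ we have $\mathcal L\le Cn^{-9/20}$. For $\theta\in\Theta_n$ below $\theta_0$, the positivity of $b$ gives $\mathcal L\ge c(\theta+1/N)\ge cn^{-1/3}$. So $\hat\theta<\theta_0$ is impossible.

Now let $f(y)=y^{-\gamma}$, $0<\gamma\le1$, and minimize over $(0,\infty)$. Since $\hat r\le y_0=\kappa(0)\theta^{-d}\mu_T(W)$, we have

$$J_i\ge y_0^{-\gamma}\{\mu_V(W)-y_0\}.$$

After enlarging $\bar\theta$, we therefore have $\mathcal L\ge1$ on $[\bar\theta,\infty)$ w.o.p. A global minimizer then either lies in $\Theta_n$, which has been treated, or has $N<n^\epsilon$. In the latter case, Lemma S2(a) gives $\mathrm{ISE}\ge cn^{-\epsilon}$, which suffices for (i) and (ii).

For (iii), note that $y^{-\gamma}$ and $-y^{1-\gamma}$ have non-negative fourth derivatives on $(0,\infty)$. Hence $J\ge\tilde J$ for every $\theta$, whatever the size of $\delta$. The bound on $\tilde J$ in Section S2 holds for all $N\ge1$. For a large constant $N_1\ge N_0$, it yields

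$$\mathcal L\ge M+b/N-\Delta_n\ge b/(2N)\ge bn^{-\epsilon}/2\qquad(N_1\le N\le n^\epsilon).$$

This exceeds the loss at a root of $M$. So the minimizer has $N<N_1$, and Lemma S2(a) gives $\mathrm{ISE}\ge c/N_1$. ∎

### S5. *Proofs of the corollaries and Theorem 4*

*Proof of Corollary 1 and Theorem 4(i).* Let $I=\int_W1/\rho\ge1$, so that $s=1+\tau/I>0$. For $f(y)=1/y$, the three values in (4) are $\lambda_dRI(s^*-s)$, $-\lambda_dRIs$ and $RIs/q$, respectively. The constants $a$ and $v$ are common to the three schemes, and $\beta=0$ under global correction. The limits now follow from Theorem 2. Finally, the $Q$ of Corollary 1 exceeds one exactly when $d(s^*-s)>s$. ∎

*Proof of Corollary 2.* Under $p$-thinning, $b=Rf'(1)(\lambda_d\tau-1/q)=0$ for every $f$, so Theorem 3(ii) applies. For $\hat\theta_{\rm CvL}$ we have $M>0$ and $b=-R\lambda_d(1+\tau)\ne0$. Its risk is therefore of order $n^{-1/(d+1)}$ by Theorem 2. ∎

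*Proof of Corollary 3.* Consider the admissible $\rho$ for which $M(\theta)<0$ for some $\theta\le\bar\theta$. This set is open, since $M(\theta)$ is continuous in $\rho$. For such $\rho$, the function $M$ has a root, being positive near zero. Also $b>0$, because $f'<0$ and $\tau\le0$. Thus Theorem 3(iii) applies.

To prove density, take an admissible $\rho_0<1$ and a small $\eta>0$, and put $\rho(u)=\rho_0(u)+\eta\cos(\omega u_1)$ on $W$. As $\omega\to\infty$,

$$r_{1/\omega}(u)-\rho_0(u)-\eta\,\mathrm e^{-1/2}\cos(\omega u_1)\to0$$

boundedly at interior points of $W$, and $r_{1/\omega}$ stays bounded away from zero. Averaging over the oscillation,

$$M(1/\omega)\to\frac{\eta(1-\mathrm e^{-1/2})}{2\pi}\int_W\int_0^{2\pi}\big[f\{\rho_0(u)+\eta\,\mathrm e^{-1/2}\cos y\}-f\{\rho_0(u)\}\big]\cos y\,\mathrm dy\,\mathrm du.$$

The limit is negative because $f$ is strictly decreasing. Hence $\rho$ belongs to the set for large $\omega$. ∎

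*Proof of Theorem 4(ii).* We first check that $q\in(0,1)$. Since $\psi(0)=\log2$, we have $\beta_0>0$. Put $\bar\Phi=1-\Phi$, and recall that $\int_0^\infty\bar\Phi=(2\pi)^{-1/2}$ and $\int_0^\infty\Phi\bar\Phi=(4\pi)^{-1/2}$. We have $\Phi\le\psi\le2$, so $(1-\psi)^2\le\bar\Phi^2+(\psi-\Phi)$. Fubini's theorem gives $\int_0^\infty(\psi-\Phi)=\int_0^\infty\bar\Phi$. Hence $\beta_0\le2(2\pi)^{-1/2}-(4\pi)^{-1/2}$, and $q\le(2^{3/2}-1)/d<1$.

Let $P$ be the self-adjoint operator on $L^2(W)$ with kernel $\kappa_\theta(u-x)$. By Plancherel's theorem, $0<\langle P\varphi,\varphi\rangle<\|\varphi\|^2$ for $\varphi\ne0$. Therefore $P-P^2$ is positive and injective. For $f(y)=y$ this gives

$$M(\theta)=\langle P\rho,\rho-P\rho\rangle>0\qquad(\theta>0).$$

Moreover, $a=(4\pi)^{-1/2}\int_{\partial W}\rho^2$ and $b=-v/q$. Theorem 2 applies with

$$t^{d+1}=v/(qa)=dv/\beta,$$

and this $t$ minimizes $\beta x+vx^{-d}$ over $x>0$.

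By Lemma S2(b) and the assumption on $\rho$, we have $B>0$ on $(0,\bar\theta]$, so $B(\theta)\ge c\theta$ there. Proposition 1 then gives, w.o.p.,

$$\inf_{\Theta_n}\mathrm{ISE}=\{1+o(1)\}\inf_{\Theta_n}(B+v/N)=\{1+o(1)\}\,\theta_n(\beta t+vt^{-d}).$$

By Lemma S2(a), smaller bandwidths have error at least $cn^{-\epsilon}$, which is of larger order than $\theta_n$. The denominator in Theorem 4(ii) is thus at least $\{1+o(1)\}\mathrm{MISE}(\hat\theta)$. It is also at most $\mathrm{MISE}(\hat\theta)$, which completes the proof. ∎
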